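\documentclass[a4paper, 10pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\frakso}{\mathfrak{so}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tX}{\widetilde{X}}
\let\leq\leqslant
\let\geq\geqslant

\title{\LARGE \bf Least singular sets in almost global attitude tracking with copied reference velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
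We study how small the set of bad initial attitudes can be in kinematic attitude tracking on $SO(3)$. In the protocols considered, each follower copies the possibly unbounded body velocity of its target and adds a bounded static correction. The correction may use all relative attitudes in the network, and it must be locally stabilizing when the targets are at rest. For $K$ independent targets with $n$ followers each, the protocols of Wei et al.\ fail on a set of normalized area $Kn/\pi$. We prove that the least possible area is exactly $K/\pi$ for $n=1$, of order $\sqrt{K\ln(1+K)}$ for $n=2$, and of order $\sqrt{Kn}$ for $n\geq3$. The lower bounds cover discontinuous protocols with Filippov solutions. The upper bounds are met by centralized protocols that track exponentially or in finite time. For $n\geq2$ we prove that these exist but give no closed formula.
\end{abstract}

\section{Introduction}\label{s:intro}

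Attitude tracking is a basic task for spacecraft, aerial vehicles and manipulators, and topology limits how well it can be done. No continuous static feedback makes one attitude globally asymptotically stable \cite{bhat}. Discontinuous static feedback does no better if all Filippov solutions have to converge \cite{mt11}. Every static stabilizing protocol therefore leaves a \emph{singular set} of initial attitudes from which tracking can fail. An almost global result says that this set has zero volume. A finer measure is its area, which for a piecewise smooth set gives, to first order, the probability of starting close to it.

We first recall related work in control. Almost global tracking laws are known for one rigid body \cite{lee} and for leader-follower networks \cite{li}. Global tracking is possible with hybrid switching among several potentials \cite{mt13}. The topology of the sets that must be removed for feedback stabilization is studied in \cite{bary}. Our starting point is the work of Wei, Verginis, Wu, Dimarogonas, Sandberg and Johansson \cite{wei}. Their follower copies the body velocity of the target and adds a bounded geodesic or Frobenius correction. No world frame is used, and the reference velocity may be unbounded. Tracking is exponential or finite-time unless the initial error is a half-turn. When $N$ followers run these protocols, the singular set has normalized area $N/\pi$.

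Results in geometry suggest that cooperating followers could do much better. Building on \cite{raz}, Kindler, O'Donnell, Rao and Wigderson \cite{korw} showed that the $N$-torus can be cut open along walls of area $O(\sqrt N)$, although the coordinate walls have area $N$; see also \cite{ak}. Braverman and Minzer \cite{bm} showed that imposing permutation symmetry raises the order to $N/\sqrt{\ln N}$. These works concern walls and tilings, and involve neither feedback nor moving references.

In this paper we find the order of the least singular area among protocols with the structure used in \cite{wei}. It depends on how the followers are assigned to targets. There are three contributions. First, a follower that has a target to itself costs exactly $1/\pi$, however the followers cooperate. With one follower per target, the protocols of \cite{wei} are thus optimal. Second, $K$ targets with two followers each cost order $\sqrt{K\ln(1+K)}$, and the logarithm disappears from three followers on. Third, these orders are attained by smooth static feedback, and by a finite-time variant. The feedback is centralized, its construction is an existence proof, and we claim no uniform settling time.

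Section~\ref{s:prelim} collects the tools, and Section~\ref{s:problem} states the problem. Section~\ref{s:main} contains the main theorem, its proof and its consequences. Section~\ref{s:example} illustrates the case of two followers, and Section~\ref{s:conclusion} concludes.

\textbf{Notations.} The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\leq a\leq Cb$. We write $\ln$ for the scalar logarithm, $\log$ for the principal matrix logarithm, and $\bbE$ for expectation. The closed disc of radius $\delta$ in $\R^j$ is $\bbD^j_\delta$, and $\bbD^j=\bbD^j_1$. Smooth means $C^\infty$.

\section{Preliminaries}\label{s:prelim}

This section fixes the geometry, recalls two facts on Filippov solutions, and proves three lemmas.

We give $SO(3)$ the geodesic metric, so the distance from $I$ to $R$ is the rotation angle $\theta(R)\in[0,\pi]$. The logarithm maps $\{\theta<\pi\}$ diffeomorphically onto the open ball of radius $\pi$ in $\frakso(3)\cong\R^3$. The other rotations form the set $\Pi$ of \emph{half-turns}.

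The unit quaternions $\bbS^3$ cover $SO(3)$ twice. With the lifted metric they form a sphere of radius $2$. Away from $\pm1$ we write
\begin{equation}\label{e:quat}
q=\big(-\sin\tfrac t2,\ b\cos\tfrac t2\big),\qquad |t|<\pi,\quad b\in\bbS^2 .
\end{equation}
The metric is then $dt^2+4\cos^2(t/2)|db|^2$, and the rotation angle is $\pi-|t|$. Conjugation $R\mapsto QRQ^\top$ lifts to the isometry $b\mapsto Qb$, which commutes with $q\mapsto-q$.

Let $M=SO(3)^N$ and $\tM=(\bbS^3)^N$ carry the product metrics, and let $p:\tM\to M$ be the covering. Its deck transformations are the \emph{signs} $\sigma\in\{\pm1\}^N$. Put $\Id=(I,\dots,I)$ and $\one=(1,\dots,1)$.

On both spaces, $\mu$ denotes volume and $\calA$ denotes $(3N-1)$-dimensional Hausdorff outer measure, each divided by the volume of $M$. We call $\calA$ the \emph{area}. On $M$, $\mu$ is the Haar probability measure. For $N=1$ we have $\calA(\Pi)=8\pi/(8\pi^2)=1/\pi$.

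\medskip

The Filippov solutions of a bounded measurable vector field solve an upper semicontinuous differential inclusion with compact convex values \cite{filippov}. For autonomous inclusions of this kind we use two standard facts.
\begin{itemize}
\item[(F1)] The set of points from which all solutions converge to a given asymptotically stable equilibrium is open. From each such point, convergence is uniform over the solutions \cite[Ch.~7]{gst}.
\item[(F2)] The set reached at a given time from a given point is connected \cite[Ch.~2]{ac}.
\end{itemize}

\medskip

We also use sets of finite perimeter \cite[Ch.~3]{afp}. An open set whose boundary has finite area is such a set. A set $D$ of finite perimeter has a reduced boundary $\partial^*D\subset\partial D$, at whose points $D$ has density $1/2$ and a unit normal $\nu$. The first lemma bounds this boundary from below.

\begin{lemma}\label{l:circle}
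Let $D\subset\tM$ have finite perimeter. Let an open set $O\subset\tM$ have smooth coordinates $(\phi,y)\in(\R/2\pi\mathbb Z)\times P$, with $P$ a manifold and $|\partial_\phi|=r(y)$. Assume that on each circle $y=\mathrm{const}$ the density of $\mu$ varies by a factor of at most $2$, and that $D$ contains no two opposite points of the circle. Then for every Borel function $a(y)\geq0$,
\begin{equation*}
\int_{\partial^*D\cap O}a\,\Big|\Big\langle\nu,\frac{\partial_\phi}{r}\Big\rangle\Big|\,d\calA\geq\frac1\pi\int_{D\cap O}\frac ar\,d\mu .
\end{equation*}
\end{lemma}

\begin{proof}
Write $d\mu=h\,d\phi\,dy$. By one-dimensional slicing \cite[Sec.~3.11]{afp}, the left side equals $\int_P(a/r)\sum h\,dy$, where the sum runs over the jumps of the indicator of $D$ on the circle $y$. The slice $D_y$ has angular measure at most $\pi$. If this measure is positive, there are at least two jumps, so
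\[
\textstyle\sum h\geq2\min_\phi h\geq\max_\phi h\geq\frac1\pi\int_{D_y}h\,d\phi .
\]
Integration over $y$ gives the claim.
\end{proof}

The second lemma produces walls of small area. Obtaining walls from correlated sampling is the idea of \cite{korw}. We use the sampler based on exponential clocks, as in \cite{bns}.

\begin{lemma}\label{l:clock}
Let $F_w\geq0$ be finitely many smooth functions on $M$, and let $Z=\sum_wF_w$. There are numbers $\xi_w>0$ such that the set of points in $\{Z>0\}$ where $\max_wF_w/\xi_w$ is attained at least twice has area at most
\begin{equation*}
\int_{\{Z>0\}}\Big(\sum_{w:F_w>0}\frac{F_w}{Z}\,|\nabla\ln F_w|^2\Big)^{1/2}d\mu .
\end{equation*}
\end{lemma}

\begin{proof}
Take the $\xi_w$ independent and exponentially distributed with mean one. Fix $v\neq w$ and condition on all of them except $\xi_w$. Let $G$ be the set where $F_v,F_w>0$ and $F_v/\xi_v\geq F_z/\xi_z$ for all $z\neq v,w$.

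Within $\{Z>0\}$, both $v$ and $w$ attain the maximum exactly on the part of $G$ where $\ln(F_w/F_v)=\ln(\xi_w/\xi_v)$. The variable $\ln(\xi_w/\xi_v)$ has density $s\mapsto\xi_ve^s\exp(-\xi_ve^s)$. By the coarea formula, the conditional mean area of this part is
\[
\int_G\xi_v\frac{F_w}{F_v}\,e^{-\xi_vF_w/F_v}\,\Big|\nabla\ln\frac{F_w}{F_v}\Big|\,d\mu .
\]
Averaging over the $\xi_z$ replaces the constraints involving them by the factor $\exp(-\xi_v\sum_{z\neq v,w}F_z/F_v)$. Averaging over $\xi_v$ then gives
\[
\int_{\{F_v,F_w>0\}}\frac{F_vF_w}{Z^2}\,|\nabla\ln F_w-\nabla\ln F_v|\,d\mu .
\]
The sum over unordered pairs is at most $\int\sum_w(F_w/Z)|\nabla\ln F_w|\,d\mu$. Apply the Cauchy--Schwarz inequality, and choose $\xi$ for which the area does not exceed its mean.
\end{proof}

The third lemma turns a system of walls into a flow, at an arbitrarily small cost in area. Basic facts on semialgebraic sets are taken from \cite{bcr}. We also need Wall's handle trading theorem \cite[Thm.~3]{wall}, in the following form. Let $W$ be a compact connected smooth manifold of dimension at least $6$, and let $V\subset\partial W$ be a nonempty compact connected submanifold of codimension zero. If $\pi_1(V)\to\pi_1(W)$ is onto, then $W$ is obtained from $V\times[0,1]$ by attaching handles of index at least $2$.

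\begin{lemma}\label{l:flow}
Let $X$ be a connected semialgebraic smooth submanifold of a Euclidean space, of dimension $m\geq6$, with connected nonempty boundary $S$. Let $Y\supset S$ be open in $X$ and semialgebraic. Assume that a connected covering $\tX\to X$ has a continuous section $s$ over $Y$ such that $s_*:\pi_1(S)\to\pi_1(\tX)$ is onto. Let $\alpha$ be a measure on $X$ that is bounded on each compact set by a multiple of $(m-1)$-dimensional Hausdorff measure.

Then for every $\epsilon>0$ there are an open semialgebraic set $Y'\supset S$ with $\alpha(Y\setminus Y')<\epsilon$ and a smooth vector field on $Y'$ such that
\begin{enumerate}
\item the field points strictly outward along $S$;
\item its trajectories reach $S$ in finite time, except for those in finitely many immersed submanifolds of codimension at least $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: adding a thin handle.} Let $j\in\{1,2\}$, and let $\varphi:\partial\bbD^j\to Y\setminus S$ be such that $s\circ\varphi$ extends to a map $\bbD^j\to\tX$. Project the extension to $X$. Since $m\geq2j+1$, a small perturbation makes it an embedding into $X\setminus S$. Thicken it to an embedding $\iota$ of $\bbD^j\times\bbD^{m-j}$. Polynomial approximation followed by nearest-point projection lets us take $\iota$ smooth and semialgebraic. Put
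\begin{align*}
H_\delta&=\iota(\bbD^j\times\bbD^{m-j}_\delta),\\
Y_\delta&=(Y\cup H_\delta)\setminus\iota(\bbD^j\times\partial\bbD^{m-j}_\delta).
\end{align*}
For small $\delta>0$ the face $\iota(\partial\bbD^j\times\bbD^{m-j}_\delta)$ lies in $Y$. Hence $Y_\delta$ is open and contains $S$. Moreover $\alpha(Y\setminus Y_\delta)=O(\delta^{m-j-1})$. The map $\iota$ has a lift that agrees with $s$ on this face. Using that lift on $H_\delta$ and $s$ elsewhere gives a continuous section over $Y_\delta$.

We claim that $Y\setminus H_\delta\to Y$ is a bijection on $\pi_0$ and an isomorphism on $\pi_1$ for small $\delta$. This holds for the core disc $H_0$, which has codimension at least $3$. By Hardt's triviality theorem \cite[Thm.~9.3.2]{bcr}, for small $\delta_0$ the set
\[
\{(y,\delta):0<\delta<\delta_0,\ y\in Y\setminus H_\delta\}
\]
is a product over $(0,\delta_0)$. So the inclusion of each slice is a homotopy equivalence. The set is also open in $(Y\setminus H_0)\times\R$, and its fibers over $Y\setminus H_0$ are nonempty intervals. So its projection to $Y\setminus H_0$ is a homotopy equivalence as well, and the claim follows.

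Up to homotopy, $Y_\delta$ is $Y\setminus H_\delta$ with one $j$-cell attached. Replacing $Y$ by $Y_\delta$ therefore changes $\pi_0$ and $\pi_1$ exactly as attaching a $j$-cell along $\varphi$ does.

\emph{Step 2: choosing the handles.} The set $Y$ has finitely many components, and $\tX$ is connected. Finitely many uses of Step~1 with $j=1$ thus make $Y$ connected.

Now $\pi_1(Y)$ is generated by the image of $\pi_1(S)$ and finitely many further elements. If $\ell$ is one of them, choose $\ell_0\in\pi_1(S)$ with $s_*\ell=s_*\ell_0$. Step~1 with $j=2$ kills $\ell\ell_0^{-1}$, and so lowers the number of further generators needed. After finitely many sufficiently thin handles we obtain a connected $Y'$ with $\alpha(Y\setminus Y')<\epsilon$ for which $\pi_1(S)\to\pi_1(Y')$ is onto.

\emph{Step 3: the flow.} In the ambient space, the closed set $\overline{Y'}\setminus Y'$ is the zero set of a semialgebraic $C^2$ function $\zeta$ \cite[App.~C]{vdm}. The function $\psi=|y|^2+\zeta^{-2}$ is proper on $Y'$, and $\psi$ and $\psi|_S$ have finitely many critical values. After a fine $C^1$ approximation, $\psi$ is smooth and proper, and neither function has large critical values.

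For large $L$ put $W=\{\psi\leq L\}$ and $V=W\cap S$. By Ehresmann's theorem, the pair $(W,V)$ is homotopy equivalent to $(Y',S)$, and $Y'$ is diffeomorphic to $\{\psi<L\}$. Wall's theorem gives a handle decomposition of $W$ on $V\times[0,1]$ without handles of index $0$ or $1$.

Take a descending gradient-like field of the associated Morse function, tangent to $\partial V\times[0,1]$. An interior trajectory either reaches the interior of $V$ transversally or converges to a critical point. Those converging to a point of index $i$ fill an immersed submanifold of codimension $i\geq2$. Transporting the field from $\{\psi<L\}$ to $Y'$ finishes the proof.
\end{proof}

\section{Problem formulation}\label{s:problem}

There are $K$ targets and $N$ followers. Target $k$ is tracked by a \emph{team} of $n_k\geq1$ followers, and $\sum_kn_k=N$. Teams of size one and two are called \emph{singles} and \emph{pairs}. Their numbers are $K_1$ and $K_2$. The kinematics are
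\[
\dot R_{r,k}=R_{r,k}\,\omega_{r,k},\qquad\dot R_i=R_i\,\omega_i .
\]
The reference velocities $\omega_r=(\omega_{r,1},\dots,\omega_{r,K})$ are arbitrary locally integrable functions with values in $\frakso(3)^K$. As in \cite{wei}, no bound on them is assumed.

For follower $i$ in team $k$, the error is $E_i=R_{r,k}^\top R_i$. We write $E=(E_1,\dots,E_N)\in M$ and study the protocols
\begin{equation}\label{e:protocol}
\omega_i=\omega_{r,k}+u_i(E,\omega_r).
\end{equation}
The closed loop, understood in the sense of Filippov, is
\begin{equation}\label{e:loop}
\dot E_i=E_i\omega_{r,k}-\omega_{r,k}E_i+E_iu_i .
\end{equation}

\begin{definition}
Protocol \eqref{e:protocol} is \emph{admissible} if $u$ is a bounded Borel function and $\Id$ is locally asymptotically stable, for all solutions, when $\omega_r=0$. Its \emph{singular set} $\Sigma$ consists of the initial errors from which, for some $\omega_r$, some solution does not converge to $\Id$.
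\end{definition}

The four protocols of \cite{wei} are admissible. They use
\begin{equation}\label{e:wei}
u_i=\log(E_i^\top)\qquad\text{or}\qquad u_i=E_i^\top-E_i ,
\end{equation}
divided by $\|\log E_i\|_F$ or $\|E_i-I\|_F$, respectively, in the finite-time versions. By \cite{wei}, and because half-turns are Filippov equilibria, their singular set is $\{E:E_i\in\Pi\text{ for some }i\}$. It has area $N/\pi$. Our problem is to estimate
\[
\calA^*=\inf\{\calA(\Sigma):\text{protocol \eqref{e:protocol} is admissible}\}.
\]

The group $\Gamma=SO(3)^K$ acts isometrically on $M$ and $\tM$, with its $k$th factor conjugating the errors of team $k$. Define $Q(t)\in\Gamma$ by $\dot Q_k=Q_k\omega_{r,k}$ and $Q_k(0)=I$. By \eqref{e:loop}, the rotated error $\bar E=Q\cdot E$ satisfies
\begin{equation}\label{e:rotated}
\dot{\bar E}_i=\bar E_i\,Q_ku_iQ_k^\top,\qquad\bar E(0)=E(0).
\end{equation}
Admissible protocols are not assumed to have any symmetry.

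\section{Main result: the least singular area}\label{s:main}

Let $\rho(E)=(\sum_i\|E_i-I\|_F^2)^{1/2}$. The upper bound will be attained by two protocols built from one smooth function $u$ on $M$:
\begin{align}
\omega_{i,a}&=\omega_{r,k}+u_i(E),\label{e:asy}\\
\omega_{i,f}&=\omega_{r,k}+u_i(E)/\rho(E).\label{e:ft}
\end{align}
The correction in \eqref{e:ft} is set to zero at $\Id$. Define
\[
\Phi=\sqrt{N-K_1+K_2\ln(1+K_2)} .
\]

\begin{theorem}\label{t:main}
There are absolute constants $c,C>0$ such that, for every choice of teams,
\begin{enumerate}
\item every admissible protocol satisfies
\[
\calA(\Sigma)\geq K_1/\pi+c\,\Phi ;
\]
\item for some smooth $u$, protocols \eqref{e:asy} and \eqref{e:ft} are admissible and satisfy
\[
\calA(\Sigma)\leq K_1/\pi+C\,\Phi .
\]
From every initial error outside $\Sigma$ and for every $\omega_r$, all solutions converge to $\Id$, exponentially under \eqref{e:asy} and in finite time under \eqref{e:ft}.
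\end{enumerate}
\end{theorem}

\begin{proof}
We prove the two statements in turn.

\textsf{Part I: the lower bound.} We may assume $\calA(\Sigma)<\infty$. Then $\Sigma$ has zero volume and empty interior.

\emph{Step 1: lifting the basin.} Let $\Sigma_0\subset\Sigma$ be the set of errors from which some solution with $\omega_r=0$ does not converge to $\Id$. Lift this autonomous system to $\tM$, and let $D_0$ be the set of points from which all solutions converge to $\one$. It is open by (F1). The sets $\sigma D_0$ are the basins of the $2^N$ lifts of $\Id$, so they are disjoint.

Suppose $p(q)\notin\Sigma_0$. By (F1), at some time all solutions from $q$ lie in $\bigcup_\sigma\sigma D_0$. By (F2) they lie in a single $\sigma D_0$, and so $q\in\sigma D_0$. Hence
\begin{equation}\label{e:sheets}
p^{-1}(M\setminus\Sigma_0)=\textstyle\bigsqcup_\sigma\sigma D_0 .
\end{equation}

\emph{Step 2: fast targets force a symmetry.} We claim that no $\Gamma$-orbit meets two different sets $\sigma D_0$. Otherwise there are $\gamma\in\Gamma$ and $\sigma\neq\one$ such that the open set $D_0\cap\gamma^{-1}\sigma D_0$ is nonempty. Let $q$ be any point of it.

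Write $\gamma_k=\exp A_k$ and apply $\omega_{r,k}=-A_k/\tau$ on $[0,\tau]$, so that $Q(\tau)=\gamma^{-1}$. By \eqref{e:rotated} and the boundedness of $u$, a lifted solution from $q$ ends within distance $O(\tau)$ of $\gamma q$. For small $\tau$ it ends in $\sigma D_0$, so by \eqref{e:sheets} it meets $p^{-1}(\Sigma_0)$ on the way. Stop the targets at that moment. Some continuation then fails to converge, and therefore $p(q)\in\Sigma$. Thus $\Sigma$ has an interior point, which is a contradiction.

It follows that $D=\Gamma D_0$ is open and $\Gamma$-invariant, and that the sets $\sigma D$ are disjoint. Put
\[
\Sigma^*=M\setminus p(D)\subset\Sigma_0 .
\]
Then $\mu(D)=1$ and $\partial D\subset p^{-1}(\Sigma^*)$, so $D$ has finite perimeter.

Let $\Pi_1$ be the set where some single has its error in $\Pi$. Its area is $K_1/\pi$. If $i$ is such a single, conjugation by a half-turn about a perpendicular axis sends $q_i$ to $-q_i$ and moves no other follower. So no lift of this state lies in $D$, and
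\begin{equation}\label{e:singles}
\Pi_1\subset\Sigma^* .
\end{equation}

Write $\partial'D=\partial^*D\setminus p^{-1}(\Pi_1)$. At most two of the disjoint sets $\sigma D$ have density $1/2$ at any one point. So at most two points of $\partial^*D$ lie over each point of $M$, and
\begin{equation}\label{e:reduce}
\calA(\Sigma)\geq K_1/\pi+\tfrac12\calA(\partial'D).
\end{equation}

\emph{Step 3: an isoperimetric inequality.} We show that there is an absolute constant $c_0\in(0,\frac12]$ with the following property. If $D\subset\tM$ is open, $\Gamma$-invariant and of finite perimeter, its sign translates are disjoint, and $\mu(D)\geq1-c_0$, then
\begin{equation}\label{e:iso}
\calA(\partial'D)\geq c\,\Phi .
\end{equation}
Together with \eqref{e:reduce}, this proves statement 1). The circles used below do not move the singles, so Lemma~\ref{l:circle} can be applied outside $p^{-1}(\Pi_1)$.

Let $i$ be a follower that is not a single, and let $\nu_i$ be the component of $\nu$ in the $i$th factor. Foliate this factor by Hopf circles, omitting one circle to obtain product coordinates. These circles have $r=2$ and constant density, and opposite points differ by a sign. Lemma~\ref{l:circle} gives $\int_{\partial'D}|\nu_i|\,d\calA\geq\mu(D)/\pi$. The sum of the $|\nu_i|$ over these followers is at most $\sqrt{N-K_1}$, so
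\begin{equation}\label{e:sqrt}
\calA(\partial'D)\geq\sqrt{N-K_1}\;\mu(D)/\pi .
\end{equation}

Now suppose $K_2\geq1$, and let team $k$ be the pair $\{i,j\}$. In the coordinates \eqref{e:quat} write
\[
(t_i,t_j)=r_k(\cos\phi_k,\sin\phi_k).
\]
Consider the circles with $0<r_k<1$ on which only $\phi_k$ varies. We have $|\partial_{\phi_k}|=r_k$. Along a circle, the density of $\mu$ varies by a factor of at most $\cos^{-4}(1/2)<2$.

The two axes $b_i,b_j$ have a common perpendicular, and the half-turn about it reverses both. Following this conjugation by the sign change $(q_i,q_j)\mapsto(-q_i,-q_j)$ gives
\[
(t_i,t_j,b_i,b_j)\mapsto(-t_i,-t_j,b_i,b_j).
\]
This is the opposite point of the circle. Since $D$ is $\Gamma$-invariant and disjoint from its other sign translates, it contains no two opposite points.

For each pair put $z_k=1/r_k$ if $0<r_k<1$, and $z_k=0$ otherwise. The vector $z$ is unchanged by signs and is constant on all these circles. Let $a_k=z_k/|z|$, with $a_k=0$ if $z=0$. The unit vectors $\partial_{\phi_k}/r_k$ are orthogonal, so $\sum_ka_k|\langle\nu,\partial_{\phi_k}/r_k\rangle|\leq1$. Summing Lemma~\ref{l:circle} over the pairs gives
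\begin{equation}\label{e:z}
\calA(\partial'D)\geq\frac1\pi\int_{p(D)}|z|\,d\mu .
\end{equation}

Under the Haar measure on $M$ the $r_k$ are independent. By \eqref{e:quat}, their density on $(0,1)$ lies between $cr$ and $Cr$. Let $G$ be the sum of those $z_k^2$ that do not exceed $1+K_2$, and put $r_0=(1+K_2)^{-1/2}$. Then
\begin{align*}
\bbE G&\asymp K_2\int_{r_0}^1\frac{dr}{r}\asymp K_2\ln(1+K_2),\\
\operatorname{Var}G&\leq CK_2\int_{r_0}^1\frac{dr}{r^3}\leq CK_2^2\leq C(\bbE G)^2 .
\end{align*}
By the Paley--Zygmund inequality, $G\geq\frac12\bbE G$ with probability at least $2c_0$, for an absolute constant $c_0\in(0,\frac12]$. This event meets $p(D)$ in measure at least $c_0$, and $|z|^2\geq G$. So \eqref{e:z} gives $\calA(\partial'D)\geq c\sqrt{K_2\ln(1+K_2)}$. With \eqref{e:sqrt}, this proves \eqref{e:iso}.

\medskip
\textsf{Part II: the upper bound.}

\emph{Step 1: reductions.} Call $\dot E_i=E_i(E_i^\top-E_i)$ the \emph{Frobenius field}. It suffices to find a smooth $\Gamma$-invariant vector field $v$ on $M$ with two properties:
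\begin{itemize}
\item[(a)] it equals the Frobenius field near $\Id$;
\item[(b)] the points that it does not carry to $\Id$ lie in a countable union of submanifolds of total area at most $K_1/\pi+C\Phi$.
\end{itemize}

Indeed, put $u_i=E_i^\top v_i$. Invariance means that $Q_ku_i(E)Q_k^\top=u_i(Q\cdot E)$. So for every $\omega_r$, equation \eqref{e:rotated} reads $\dot{\bar E}=v(\bar E)$ under \eqref{e:asy}. Under \eqref{e:ft} it reads $\dot{\bar E}=v(\bar E)/\rho(\bar E)$ away from $\Id$, which has the same orbits. The correction $u/\rho$ is bounded because $u(\Id)=0$.

We have $\rho(E)=\rho(\bar E)$ and $\rho^2=4\sum_i(1-\cos\theta(E_i))$. Near $\Id$ the Frobenius field gives
\[
\tfrac{d}{dt}\rho^2=-8\textstyle\sum_i\sin^2\theta(E_i)\leq-2\rho^2 .
\]
Thus, when $\rho>0$ is small, $\dot\rho\leq-\rho$ under \eqref{e:asy} and $\dot\rho\leq-1$ under \eqref{e:ft}. In particular no Filippov solution leaves $\Id$. This gives admissibility and the stated convergence.

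We give each single its own Frobenius field. This contributes the set $\Pi_1$, of area $K_1/\pi$, so we may assume $K_1=0$. If then $N\leq3$, the Frobenius field itself suffices. Finally, a team of size at least $3$ can be split into teams of sizes $3$, $4$ and $5$. This enlarges $\Gamma$ and leaves $\Phi$ unchanged. From now on we therefore assume
\[
2\leq n_k\leq5\ \text{ for all }k,\qquad N\geq4 .
\]

\emph{Step 2: spanning trees.} Fix a team $k$. Consider the complete graph on its followers and its target, where the target has index $0$ and $E_0=I$. For an edge $e=\{i,j\}$ and a spanning tree $T$ put
\[
g_e=\cos\frac{\theta(E_i^\top E_j)}2,\qquad F_T=\prod_{e\in T}g_e^2 .
\]
Each $g_e$ is $1$-Lipschitz, and $g_e^2=(1+\trace E_i^\top E_j)/4$. So $F_T$ is a $\Gamma$-invariant polynomial. Let
\[
Z_k=\sum_TF_T,\qquad\beta_k=\max_T\min_{e\in T}g_e .
\]

Orient a tree away from the target. The relative rotations along its $n_k$ edges determine the errors of the team, and under $\mu$ they are independent and Haar distributed. Each edge satisfies $\mu\{g_e\leq t\}\leq4t/\pi$. If $\beta_k\leq t$, the graph of edges with $g_e>t$ is disconnected. Its complement is then connected, and so contains a spanning tree. Therefore
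\begin{equation}\label{e:tail}
\mu\{\beta_k\leq t\}\leq Ct^{n_k}.
\end{equation}
The same argument with $t=0$ shows that $\{Z_k=0\}=\{\beta_k=0\}$ has codimension at least $n_k\geq2$.

Let $F_T>0$ and $e\in T$. Some edge $e'$ with $g_{e'}\geq\beta_k$ joins the two components of $T-e$. For the tree $T'=T-e+e'$ we get $F_T/g_e^2=F_{T'}/g_{e'}^2\leq Z_k/\beta_k^2$. Also $|\nabla\ln F_T|^2\leq4n_k\sum_{e\in T}g_e^{-2}$. Since $n_k\leq5$, it follows that
\begin{equation}\label{e:fisher}
\sum_{T:F_T>0}\frac{F_T}{Z_k}\,|\nabla\ln F_T|^2\leq\frac{C}{\beta_k^2}.
\end{equation}

\emph{Step 3: walls of small area.} Let $w=(T_1,\dots,T_K)$ select one tree for each team, and put $F_w=\prod_kF_{T_k}$. Then $Z=\prod_kZ_k$. Choose $\xi$ by Lemma~\ref{l:clock}, and let $U_w$ be the set where $w$ is the only maximizer of $F_w/\xi_w$. The sets $U_w$ are disjoint, open, semialgebraic and $\Gamma$-invariant, and
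\[
U_w\subset O_w:=\{F_w>0\}.
\]

Let $U=\bigcup_wU_w$. Gradients belonging to different teams are orthogonal, and $\{Z=0\}$ has zero area. So Lemma~\ref{l:clock} and \eqref{e:fisher} give
\[
\calA(M\setminus U)\leq C\,\bbE\Big(\sum_k\beta_k^{-2}\Big)^{1/2}.
\]
If $n_k\geq3$, then $\bbE\beta_k^{-2}\leq C$ by \eqref{e:tail}. For a pair, put $L=\sqrt{1+K_2}$ and write $\beta_k^{-1}=\min(\beta_k^{-1},L)+(\beta_k^{-1}-L)_+$. By \eqref{e:tail},
\begin{align*}
\bbE\min(\beta_k^{-2},L^2)&\leq C\ln(1+K_2),\\
\bbE(\beta_k^{-1}-L)_+&\leq C/L .
\end{align*}
Bound the Euclidean norm of the excess parts by their sum, whose mean is at most $C\sqrt{K_2}$. Apply Jensen's inequality to the rest. The result is
\begin{equation}\label{e:walls}
\calA(M\setminus U)\leq C\,\Phi .
\end{equation}

\emph{Step 4: passing to the quotient.} The logarithms of the relative rotations along the edges of $w$ map $O_w$ diffeomorphically onto a product of $N$ open balls in $\R^3$, with $\Id$ at the origin. In this chart, the $k$th factor of $\Gamma$ rotates the $n_k$ vectors of team $k$. The stabilizer of a point is trivial unless the vectors of some team are collinear, which is a condition of codimension $2n_k-2\geq2$.

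Let $M^\circ$ be the set of points of $\bigcup_wO_w$ with trivial stabilizer. It is open and semialgebraic, and its complement has codimension at least $2$. Hence $X^+=M^\circ/\Gamma$ is a connected smooth manifold of dimension
\[
m=3N-3K\geq3N/2\geq6 .
\]
A finite generating set of the invariant polynomials embeds $X^+$ as a semialgebraic smooth submanifold of a Euclidean space. Here we use that these generators separate orbits, and that every smooth invariant function is a smooth function of them \cite{schwarz}.

Write $B_\eta=\{\rho<\eta\}$, and fix $\eta<1/2$ so small that $\calA(\partial B_{2\eta})\leq1$. Put
\[
X=(M^\circ\setminus B_\eta)/\Gamma,\qquad S=(M^\circ\cap\partial B_\eta)/\Gamma .
\]
In the chart $(\log E_i)_i$, the set $M^\circ$ is a union of radial segments, and $\rho$ increases strictly along each. So $(M^\circ\cap B_{2\eta})/\Gamma$ is homeomorphic to $S\times(0,2\eta)$. It is connected, being the quotient of a ball with a set of codimension at least $2$ removed. Thus $S=\partial X$ is connected, and $X$ is a deformation retract of $X^+$.

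Consider the connected covering of $X^+$ that corresponds to the image of $\pi_1(S)$. It has a section over $(M^\circ\cap B_{2\eta})/\Gamma$ that maps $\pi_1(S)$ onto the fundamental group of the covering.

It also has a section over each $(M^\circ\cap O_w)/\Gamma$. Indeed, scaling by positive factors in the chart of $O_w$ commutes with $\Gamma$, preserves $M^\circ$, and deforms $O_w$ into $B_\eta$. The homotopy lifting property then provides the section.

Let $Y\subset X$ be the image of
\[
\big((U\setminus\overline{B}_{2\eta})\cup B_{2\eta}\big)\cap(M^\circ\setminus B_\eta).
\]
It is a disjoint union of open sets, each of which carries one of the sections above. Let $\alpha$ assign to a subset of $X$ the area of its preimage in $M$. Since $M^\circ\to X^+$ is a smooth bundle with compact fiber, $\alpha$ is as required in Lemma~\ref{l:flow}. That lemma, with $\epsilon=1$, gives a set $Y'$ and a vector field on it.

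\emph{Step 5: the feedback.} Extend this field a little across $S$ in $X^+$, so that $\rho$ decreases strictly on the added part and the added part avoids the image of $\overline B_{\eta/2}$. Lift it to $M^\circ$ orthogonally to the orbits. The lift is smooth and $\Gamma$-invariant.

Let $\Omega$ be the union of $B_\eta$ and the preimage of $Y'$. This is an open subset of $M$. Use an invariant partition of unity to combine the lifted field with the Frobenius field on $B_\eta$. The resulting field $v_0$ on $\Omega$ equals the lifted field outside $B_\eta$ and the Frobenius field near $\Id$. It strictly decreases $\rho$ on $B_\eta\setminus\{\Id\}$.

By Lemma~\ref{l:flow} and the compactness of $\Gamma$, all trajectories of $v_0$ enter $B_\eta$, except for those in finitely many immersed submanifolds of codimension at least $2$. Once inside, they converge to $\Id$.

Choose a smooth invariant function $\lambda>0$ on $\Omega$, equal to $1$ near $\Id$, such that $v=\lambda v_0$ extends smoothly by zero to $M$. A series of invariant bump functions with compact supports in $\Omega$ and rapidly decreasing coefficients gives such a $\lambda$. The orbits in $\Omega$ do not change, and (a) holds.

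Apart from the submanifolds just mentioned, which have zero area, the points not carried to $\Id$ lie in the semialgebraic set $M\setminus\Omega$. This set is covered by $M\setminus U$, $M\setminus M^\circ$, $\partial B_{2\eta}$ and the preimage of $Y\setminus Y'$. By \eqref{e:walls} its area is at most $C\Phi+2$. Since $\Phi\geq2$, this proves (b).
\end{proof}

Teams of equal size give the three regimes announced in the abstract.

\begin{corollary}\label{c:equal}
If each of $K$ targets has $n$ followers, then
\begin{enumerate}
\item $\calA^*=K/\pi$ for $n=1$, and the protocols \eqref{e:wei} attain this value;
\item $\calA^*\asymp\sqrt{K\ln(1+K)}$ for $n=2$;
\item $\calA^*\asymp\sqrt{Kn}$ for $n\geq3$.
\end{enumerate}
\end{corollary}

The next corollary gives the lower bound a probabilistic form, and shows which assumptions it depends on.

\begin{corollary}\label{c:more}
The following hold for every choice of teams.
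\begin{enumerate}
\item Let an admissible protocol have $\mu(\Sigma)=0$. For every $\delta>0$, a Haar random initial error lies within distance $\delta$ of $\Sigma$ with probability at least $c\min\{1,\delta(K_1+\Phi)\}$.
\item For admissible protocols in which $u$ is Lipschitz and independent of $\omega_r$, the lower bound of Theorem~\ref{t:main} remains true if $\Sigma$ is defined using only references with $\|\omega_{r,k}\|_F\leq\bar\omega$. Here $\bar\omega>0$ is arbitrary.
\item Replace \eqref{e:protocol} by $\omega_i=E_i^\top\omega_{r,k}E_i+u_i(E)$, with the same conditions on $u$. Then the least singular area is of order $\sqrt N$.
\end{enumerate}
\end{corollary}

\begin{proof}
\textsf{Part I:} The construction of $D$ and the inclusion \eqref{e:singles} used only $\mu(\Sigma)=0$. Let $P_\delta$ be the probability in question, and let $f$ be the distance to $\tM\setminus D$. For $q\in D$, the value $f(q)$ is the distance from $p(q)$ to $\Sigma^*$. If $P_\delta\leq c_0$, then \eqref{e:iso} applies to $\{f>t\}$ for almost every $t\in(0,\delta)$. The coarea formula gives $P_\delta\geq\mu\{0<f\leq\delta\}\geq c\,\delta\Phi$.

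Moreover, each single lies within $\delta$ of $\Pi$ with probability at least $\min\{1,\delta/\pi\}$, independently of the others. By \eqref{e:singles}, $P_\delta\geq c\min\{1,\delta K_1\}$. The two estimates give statement 1).

\textsf{Part II:} Only the claim that no $\Gamma$-orbit meets two sets $\sigma D_0$ needs a new proof. Let $\chi^\omega_t$ be the lifted flow for a constant reference $\omega$ within the bound. A trajectory starting in $D_0\setminus p^{-1}(\Sigma)$ never meets $p^{-1}(\Sigma_0)$, so it stays in $D_0$. Such starting points are dense in $D_0$. Hence $\chi^\omega_h$ maps $\overline{D_0}$ into itself for $h\geq0$, and so does $\chi^0_{-h}$.

As $l\to\infty$, the maps $(\chi^\omega_{t/l}\circ\chi^0_{-t/l})^l$ converge to the time-$t$ flow of the difference of the two Lipschitz fields. This flow is the action of $(\exp(-t\omega_k))_k$, and every element of $\Gamma$ has this form. So $\Gamma D_0\subset\overline{D_0}$, which is disjoint from $\sigma D_0$ for $\sigma\neq\one$.

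\textsf{Part III:} The closed loop is now $\dot E_i=E_iu_i(E)$ for every reference. For the upper bound, use the function $u$ of Theorem~\ref{t:main} for one team of $N$ followers. For the lower bound, note that the proof of \eqref{e:sqrt} does not use $\Gamma$-invariance. Applied to $D_0$ and all $N$ followers, it gives $2\calA(\Sigma)\geq\calA(\partial^*D_0)\geq\sqrt N/\pi$ whenever $\calA(\Sigma)$ is finite.
\end{proof}

\begin{remark}
The closest earlier results are \cite{korw} and \cite{bm}. The order $\sqrt N$ is the analogue of the bound in \cite{korw}, and Lemma~\ref{l:flow} is what turns such walls into the singular set of a static feedback. In \cite{bm} a symmetry is imposed on the tiling. Here none is imposed, and the copied reference velocity forces one. By Corollary~\ref{c:more}, this copying is the cause of both the term $K_1/\pi$ and the logarithm. For $N=1$, the value $1/\pi$ reflects the classical fact that a projective plane has least area in its mod $2$ homology class \cite{berger}.
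\end{remark}

\section{Example}\label{s:example}

The protocols of Theorem~\ref{t:main} are not explicit, so we illustrate the mechanism by hand instead of by simulation. Let $e_1,e_2,e_3$ be the coordinate axes, and let $\hat e_j\in\frakso(3)$ generate the rotations about $e_j$. Consider one pair with errors
\[
E_1=\exp\big((\pi+t_1)\hat e_3\big),\qquad E_2=\exp\big((\pi+t_2)\hat e_2\big),
\]
for small $(t_1,t_2)$. In this plane, the singular set of \eqref{e:wei} consists of the two coordinate axes.

Suppose the target makes a fast half-turn about $e_1$, and the followers copy it. Up to the small effect of the correction, $(t_1,t_2)$ becomes $(-t_1,-t_2)$. The same point is reached along a half-circle in the plane, but the two paths end at opposite quaternions. By Part~I of the proof of Theorem~\ref{t:main}, the singular set of any admissible protocol with $\mu(\Sigma)=0$ must meet every such half-circle, however short. Cooperation with other teams can change where the walls leave the origin, but it cannot detach them from the origin.

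For a single, the plane is replaced by a line, and the wall at $t=0$ cannot move at all. For a pair at distance $r$ from the origin, the short circle contributes $r^{-2}$ to $|z|^2$ in \eqref{e:z}. The integral of $r^{-2}$ over the plane diverges logarithmically at the origin, which is the source of the factor $\ln(1+K_2)$. With three followers, \eqref{e:tail} makes the corresponding quantity $\beta_k^{-2}$ integrable.

\section{Conclusion}\label{s:conclusion}

We have estimated the least singular area of static, locally stabilizing attitude tracking protocols that copy the reference velocity and add a bounded correction. It equals $K_1/\pi$ plus a term of order $\sqrt{N-K_1+K_2\ln(1+K_2)}$. The protocols of \cite{wei} cannot be improved in this sense when every follower has its own target. When every target has at least two followers, cooperation lowers the area from order $N$ to order at most $\sqrt{N\ln N}$. With at least three, the order is $\sqrt N$. Open problems include the sharp constants, explicit protocols of the optimal order, and the effect of a sparse communication graph.

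\end{document}
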